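# Global Optimality in Stackelberg Mean Field Games: A Polynomial-Time Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the leader of a Stackelberg mean field game can learn a globally optimal policy. The existing non-asymptotic guarantee reaches a stationary point, and it requires entropy regularization, a contraction condition, and gradient alignment. We show that Lipschitz continuity alone suffices for global optimality, provided the leader keeps a short record of each follower. Our algorithm returns a policy together with an $\varepsilon$-equilibrium of the followers. Its value is at least the best value of any finite-memory policy at any exact equilibrium, minus $\varepsilon$. For unregularized followers, its time and sample complexity are fully polynomial when the mean field acts through a fixed number of aggregates. In general they scale as $|\mathcal S|^{O(1/\varepsilon^2)}$, and this exponent is optimal. We also identify where tractability ends. For a leader without memory, distinguishing value 1 from value 0 is NP-hard. If the followers select the equilibrium that is worst for the leader, the same task is undecidable, already with twelve aggregates.

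## 1 Introduction

A Stackelberg mean field game (SMFG) describes one leader who commits to a policy and a continuum of identical followers who then settle into an equilibrium. Tax schedules, insurance rules and public-health incentives fit this pattern. In each case the designer wants the best policy, given how the population will react.

Learning theory has so far delivered less. Zeng et al. (2025) gave the first finite-sample analysis for SMFGs. They pose global maximization as the objective, but their actor-critic method is shown to reach only a stationary point. The proof needs enough regularization to make the followers' equilibrium map a contraction. It also needs *gradient alignment*, under which the leader can improve her value while ignoring her effect on the mean field. They note that global optimality and unregularized followers lie beyond their analysis. We obtain a global guarantee without regularization, contraction or alignment.

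### 1.1 Main Contributions

Our first contribution is a globally optimal learning algorithm (Theorem 1). We let the leader attach a changing label to each follower. Every finite-memory policy can be compressed to one whose label holds only a recommended action and a promised value. Once the mean field is approximately fixed, the followers' incentives, stationarity and the leader's reward all become linear in these compressed policies. The problem therefore reduces to linear programming over a net of mean fields. When contraction holds for policies with memory, the guarantee applies at the exact, unique equilibrium of the output policy (Theorem 2).

Our second contribution is a set of lower bounds that explain the form of this guarantee.

| Change to the problem | Consequence |
|---|---|
| The output policy must be memoryless | NP-hard to distinguish value 1 from 0 (Theorem 3a) |
| Followers are regularized and have many actions | NP-hard, even with memory (Theorem 3b) |
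| Far fewer queries than the size of a net | Impossible (Theorem 4a) |
| Inverse-polynomial accuracy, unrestricted aggregates | NP-hard, even under gradient alignment (Theorem 4b) |
| Followers select the worst equilibrium | Undecidable (Theorem 5) |

The last row concerns games for which our algorithm is fully polynomial. For these games, the rule for selecting an equilibrium separates polynomial time from undecidability.

### 1.2 Related Literature

(i) *Continuous time.* Élie, Mastrolia and Possamaï (2019) study contracts that depend on each follower's history, using continuation utility as a state variable. Dayanıklı and Laurière (2023) develop a numerical method for such problems, without a global complexity bound.

(ii) *Discrete time.* Guo, Hu and Zhang (2022) formulate SMFGs with worst-case equilibrium selection. Cui et al. (2024) study Nash equilibria of major-minor games. Zeng et al. (2025, 2026) reach stationary points in SMFGs and in bi-level reinforcement learning. Yardim, Goldman and He (2024) show that stationary Lipschitz mean field games are PPAD-complete in general. Our algorithm is polynomial only when the accuracy or the number of aggregates is fixed.

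(iii) *Tools.* Promised values and self-generating sets come from Spear and Srivastava (1987) and Abreu, Pearce and Stacchetti (1990). Phelan and Townsend (1991) linearize contracts through lotteries over promises. The closest algorithmic work concerns a single follower. There, Markovian signaling is hard (Gan et al., 2022), while history-dependent policies can be approximated efficiently over a finite horizon (Bernasconi et al., 2023; Gan et al., 2023). Those problems have no stationary population feeding back into rewards and dynamics. Our sparse net is Maurey's argument, which Barman (2015) applied to bimatrix games. Theorem 5 reduces from a topological theorem of Čadek et al. (2014), which Franek and Krčál (2015) applied to robust solvability of equations.

## 2 Stackelberg Mean Field Game: Formulation

We use the primitives of Zeng et al. (2025). The state space $\mathcal S$ is observed by both sides. The follower's and leader's action spaces are $\mathcal A$ and $\mathcal B$. All three sets are finite. Under mean field $\mu\in\Delta_{\mathcal S}$, the kernel is $P^\mu(s'|s,a,b)$ and the rewards are $r_f(s,a,b,\mu),\,r_l(s,b,\mu)\in[0,1]$. Followers have discount factor $\gamma\in(0,1)$ and entropy weight $\tau\ge0$.

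For $p\in\Delta_{\mathcal A}$, let $E(p)$ be its entropy. Writing $p$ in place of $a$ means averaging over $a\sim p$. We set $W=1+\tau\log|\mathcal A|$, and $\|\cdot\|$ is the Euclidean norm.

We are given features $\psi(s)\in\mathbb Q^d$ with $\|\psi(s)\|\le1$. The *aggregates* of $\mu$ are $\Psi\mu=\sum_s\mu(s)\psi(s)$. The choice $\psi(s)=e_s$ gives the whole mean field.

Since the mean field is deterministic, we read the leader's policy as a rule applied to each follower with independent random draws. A **policy with memory** $\phi$ consists of:

- nonempty finite label sets $M_s$, which define the pairs $Z=\{(s,m):m\in M_s\}$;
- an action rule $\phi(b|z)$;
- a label update $q(m'|z,b,s')$, a distribution on $M_{s'}$.

The follower sees his label. The leader does not see his action, unless the next state records it. The policies of Zeng et al. are the **memoryless** ones, in which every $M_s$ is a singleton.

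**Followers' Interaction.** A follower policy $\pi:Z\to\Delta_{\mathcal A}$ induces the kernel
$$K^{\pi,\phi,\mu}(s',m'|z)=\sum_b\phi(b|z)\,P^\mu(s'|s,\pi(z),b)\,q(m'|z,b,s'),\qquad z=(s,m).$$
For $V:Z\to\mathbb R$, define the backup
$$T_pV(z)=\sum_b\phi(b|z)\Big[(1-\gamma)\big(r_f(s,p,b,\mu)+\tau E(p)\big)+\gamma\sum_{s',m'}P^\mu(s'|s,p,b)\,q(m'|z,b,s')\,V(s',m')\Big].$$
Write $T_\pi V(z)=T_{\pi(z)}V(z)$. The fixed points $V^\pi$ of $T_\pi$ and $V^\star$ of $\max_pT_p$ are the discounted values multiplied by $1-\gamma$. They lie in $[0,W]$.

Let $\nu\in\Delta_Z$ have state marginal $\mu=\nu_{\mathcal S}$. We call $(\pi,\nu)$ an **$\varepsilon$-equilibrium** of $\phi$ if
$$\|V^\star-V^\pi\|_\infty\le\varepsilon,\qquad\|\nu K^{\pi,\phi,\mu}-\nu\|_1\le\varepsilon .$$
An *equilibrium* is a $0$-equilibrium.

**Leader's Interaction and Game Objective.** The leader earns
$$J_l(\phi,\nu)=\sum_{z,b}\nu(z)\,\phi(b|z)\,r_l(s,b,\nu_{\mathcal S}).$$
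Her values under the best and the worst equilibrium are
$$\mathrm{OPT}=\sup_\phi\ \sup_{(\pi,\nu)}J_l(\phi,\nu),\qquad \mathrm{OPT}^-=\sup_\phi\ \inf_{(\pi,\nu)}J_l(\phi,\nu).$$
Here $\phi$ ranges over policies with any finite number of labels, and $(\pi,\nu)$ ranges over the equilibria of $\phi$.

Zeng et al. instead discount the leader's reward from a fixed initial distribution. With memory, that convention would let her act one way while collecting reward and another way in the long run. We therefore use the steady state. The two conventions agree, up to the factor $1-\gamma$, when $r_l$ depends only on $\mu$.

The learner has a simulator. A query $(s,a,b,\mu)$ returns a next state and unbiased estimates in $[0,1]$ of both rewards.

## 3 Algorithm

The algorithm rests on **promise keeping**. A label tells the follower what to play and what value to expect. The leader then chooses her action and his next label so that obeying is nearly optimal and delivers that value.

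Fix a resolution $h\le1/10$. If $\tau=0$, the menu $\mathcal A_h$ consists of the pure actions. If $\tau>0$, it consists of the mixed actions whose entries are multiples of $1/k$, where $k=\lceil(|\mathcal A|(W+\tau)/h)^2\rceil$. The labels are
$$\ell=(p,w)\in\mathcal L=\mathcal A_h\times(h\mathbb Z\cap[0,W]).$$

A *plan* is a nonnegative vector $u=(u(b),u(b,s',\ell'))$ satisfying
$$\sum_bu(b)=1,\qquad\sum_{\ell'}u(b,s',\ell')=u(b)\quad\text{for all }b,s'.$$
It encodes the action rule $u(b)$ and the label update $u(b,s',\ell')/u(b)$. Given an estimated model $(\hat P,\hat r_f,\hat r_l)$, a follower who plays $p$ in state $s$ and trusts future promises expects
$$F_s(u,p)=(1-\gamma)\sum_bu(b)\big(\hat r_f(s,p,b)+\tau E(p)\big)+\gamma\sum_{b,s',\ell'}\hat P(s'|s,p,b)\,u(b,s',\ell')\,w(\ell').$$
This is linear in $u$.

For $Z\subseteq\mathcal S\times\mathcal L$ and $z=(s,p,w)$, let $U_Z(z)$ be the polytope of plans that satisfy $u(b,s',\ell')=0$ for $(s',\ell')\notin Z$ and
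$$F_s(u,p)\ge w-4h,\qquad F_s(u,p')\le w+2h\quad\text{for all }p'\in\mathcal A_h.\tag{1}$$

Given a candidate mean field $\bar\mu$ and a radius $\varrho$, we solve
$$\begin{aligned}\max_{x\in\Delta_Z,\ y}\quad&\sum_{z=(s,p,w)}\sum_by_z(b)\,\hat r_l(s,b)\\ \text{subject to}\quad&y_z\in x_zU_Z(z)\ \ \forall z\in Z,\qquad\|x^+-x\|_1\le2h,\qquad\|\Psi(x_{\mathcal S}-\bar\mu)\|\le\varrho,\end{aligned}\tag{2}$$
where
$$x^+(s',\ell')=\sum_{z=(s,p,w)}\sum_b\hat P(s'|s,p,b)\,y_z(b,s',\ell').$$
The first constraint is linear in $(x,y)$: multiply the right-hand sides defining $U_Z(z)$ by $x_z$. We replace the last constraint by the linear relaxation of Lemma 2, which implies the same bound with $2\varrho$. Thus (2) becomes a linear program.

A *$\varrho$-net* is a set $\mathcal N\subseteq\Delta_{\mathcal S}$ such that every $\mu$ has some $\bar\mu\in\mathcal N$ with $\|\Psi(\mu-\bar\mu)\|\le\varrho$.

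> **Algorithm 1** (inputs: $h$, a $\varrho$-net $\mathcal N$, a sample size $n$)
>
> For each $\bar\mu\in\mathcal N$:
> 1. Query every $(s,a,b,\bar\mu)$ $n$ times and form the empirical model.
> 2. Start from $Z=\mathcal S\times\mathcal L$. While some $z\in Z$ has $U_Z(z)=\emptyset$, delete it.
> 3. If $Z\neq\emptyset$, solve (2).
>
> Take the best solution $(Z,x,y)$ found. At $z\in Z$, let $\phi$ use the plan $y_z/x_z$ if $x_z>0$, and any plan in $U_Z(z)$ otherwise. Return $\phi$, the policy $\pi(s,p,w)=p$, and $\nu=x$.

Step 2 ensures that promises are also kept at pairs that a follower reaches only by deviating.

## 4 Optimality Analysis

The main theorem uses only the first assumption below. The other two give a stronger conclusion when the equilibrium is unique.

**Assumption 1 (Lipschitz Model).** There are constants $L\ge1$ and $L_P\le L$ such that, for all $s,a,b,\mu,\mu'$, replacing $\mu$ by $\mu'$ changes each reward by at most $L\|\Psi(\mu-\mu')\|$, and
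$$\|P^\mu(\cdot|s,a,b)-P^{\mu'}(\cdot|s,a,b)\|_1\le L_P\|\Psi(\mu-\mu')\|.$$

For $\psi(s)=e_s$ this is the Lipschitz part of Assumption 1 in Zeng et al., with kernels compared row by row in $\ell_1$ rather than in operator norm. It implies that every policy has an equilibrium (Appendix A).

**Assumption 2 (Renewal).** There are a state $s_\circ$ and $\beta>0$ such that $P^\mu(s_\circ|s,a,b)\ge\beta$ for all $s,a,b,\mu$.

A visit to $s_\circ$ can model the replacement of a follower by a newcomer. Call a policy *renewing* if $M_{s_\circ}$ is a singleton. Memoryless policies are renewing.

For $\tau>0$ and a renewing policy, the best response to $\mu$ is unique and induces a unique stationary distribution $\nu^\mu$ on $Z$.

**Assumption 3 (Contraction).** We have $\tau>0$, and there is $\delta\in[0,1)$ such that every renewing policy satisfies
$$\|\Psi(\nu^\mu_{\mathcal S}-\nu^{\mu'}_{\mathcal S})\|\le\delta\|\Psi(\mu-\mu')\|\quad\text{for all }\mu,\mu'.$$

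This extends the contraction condition of Zeng et al. to renewing policies. By Lemma 3, it holds whenever
$$\Lambda:=\frac1\beta\Big(L_P+\frac{L}{(1-\gamma)^2\tau}\Big)$$
is less than $1$. In particular, it holds when $L_P<\beta$ and $\tau$ is large.

### 4.1 Algorithm Complexity

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon,\xi\in(0,1)$. Run Algorithm 1 with*
$$h=\frac{(1-\gamma)\varepsilon}{10},\qquad\varrho=\frac h{4LW},\qquad n=\Big\lceil\frac{CW^2}{h^2}\Big(|\mathcal S|+\log\frac{|\mathcal N||\mathcal S||\mathcal A||\mathcal B|}\xi\Big)\Big\rceil,$$
*where $C$ is an absolute constant. With probability at least $1-\xi$, it returns a policy $\phi$ with at most $|\mathcal L|$ labels per state and an $\varepsilon$-equilibrium $(\pi,\nu)$ of $\phi$ such that*
$$J_l(\phi,\nu)\ge\mathrm{OPT}-\varepsilon .$$
*It makes $n|\mathcal N||\mathcal S||\mathcal A||\mathcal B|$ queries and takes time $|\mathcal N|\cdot\mathrm{poly}(n,|\mathcal A|,|\mathcal B|,|\mathcal L|,d,L)$. A net with*
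$$|\mathcal N|\le\min\big\{|\mathcal S|^{\lceil\varrho^{-2}\rceil},\ \lceil2\sqrt d/\varrho\rceil^d\big\}$$
*can be constructed in time equal to this bound times a polynomial.*

For unregularized followers, $|\mathcal L|=O(|\mathcal A|/((1-\gamma)\varepsilon))$, independently of the number of states. There are two regimes.

- For fixed $d$, time and samples are polynomial in $|\mathcal S|$, $|\mathcal A|$, $|\mathcal B|$, $L$, $1/(1-\gamma)$ and $1/\varepsilon$.
- For arbitrary $d$, they are $|\mathcal S|^{O(L^2/((1-\gamma)^2\varepsilon^2))}$ times such a polynomial.

For fixed $\tau>0$, the same bounds hold when $|\mathcal A|$ is fixed.

Theorem 1 needs no mixing because it measures stationarity over one step. With mixing, the guarantee holds for a true stationary distribution.

**Corollary 1.** *Suppose also that there is $\beta>0$ such that each $\mu$ has a distribution $\rho^\mu$ with $P^\mu(\cdot|s,a,b)\ge\beta\rho^\mu$ for all $s,a,b$. A run at accuracy $\beta(1-\gamma)\varepsilon^2/(4W)$ then yields, with probability at least $1-\xi$, a triple $(\phi,\pi,\mu)$ such that:*

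- *$\pi$ is $\varepsilon$-optimal against $(\phi,\mu)$ at every pair;*
- *$K^{\pi,\phi,\mu}$ has a unique stationary distribution $\nu$, and $\|\nu_{\mathcal S}-\mu\|_1\le\varepsilon$;*
- *$\sum_{z,b}\nu(z)\phi(b|z)r_l(s,b,\mu)\ge\mathrm{OPT}-2\varepsilon$.*

Under Assumptions 1–3, each renewing policy has exactly one equilibrium. Let $\Phi(\phi)$ be the leader's reward there.

**Theorem 2.** *Let Assumptions 1–3 hold, and set*
$$\iota=\frac{\beta(1-\delta)\varepsilon}{4(1+L+\Lambda)},\qquad\varepsilon'=\min\{\iota,\ (1-\gamma)\tau\iota^2/2\}.$$
*Run Algorithm 1 at accuracy $\varepsilon'$. Repeat Steps 2–3 for each $\ell_\circ\in\mathcal L$, allowing only the label $\ell_\circ$ at $s_\circ$. With probability at least $1-\xi$, the output $\phi$ is renewing and*
$$\Phi(\phi)\ \ge\ \sup_{\phi'\text{ renewing}}\Phi(\phi')-\varepsilon\ \ge\ \sup_{\phi'\text{ memoryless}}\Phi(\phi')-\varepsilon .$$

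For fixed $d$ and $|\mathcal A|$, the cost is again polynomial in the size of the game and in $1/\varepsilon$.

**Remark 1.** The benchmark in Theorem 1 may use arbitrarily many labels and may mix arbitrarily slowly. A small change in the model can therefore move its stationary distribution a long way. The proof avoids recomputing this distribution. It pushes the benchmark's stationary flow onto the small label set, where the constraints are linear and survive averaging.

## 5 Lower Bounds

We first show that memory is necessary for efficient optimization. We also show that regularization, which underlies the local analysis of Zeng et al., can make the global problem harder.

**Theorem 3.** *In each setting below there are constants $L$ and $\varepsilon_0>0$ for which it is NP-hard to distinguish two cases: some allowed policy has an equilibrium of value $1$, or every $\varepsilon_0$-equilibrium of every allowed policy has value $0$.*

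*(a) Only memoryless policies are allowed, $|\mathcal A|=3$, and $\gamma\in(0,1)$ and $\tau\ge0$ are any fixed rationals.*

*(b) All policies are allowed, $|\mathcal A|$ is part of the input, and $\gamma,\tau>0$ are suitable constants.*

*The games have $d=1$ and $|\mathcal B|=2$, and $r_l$ depends only on $\mu$. They satisfy Assumptions 1 and 2 and, when $\tau>0$, Assumption 3 with $\delta=0$.*

Next we show that searching a net is unavoidable. Let $N(\varrho)$ be the size of a smallest $\varrho$-net.

**Theorem 4.** *(a) Fix any features and $\varepsilon\le1/4$. An algorithm that meets the guarantee of Theorem 1 with probability $1/2$ on all games with $L=1$ needs at least $N(16\varepsilon)/2-1$ queries, even if rewards are noiseless. For $\psi(s)=e_s$ and $k=\lfloor(33\varepsilon)^{-2}\rfloor\ge1$, we have $N(16\varepsilon)\ge|\mathcal S|^{k/4}$ whenever $|\mathcal S|\ge4k^2$.*

*(b) Approximating $\mathrm{OPT}$ within $1/(25|\mathcal S|^2)$ is NP-hard for explicit games that satisfy all six assumptions of Zeng et al. (2025), including gradient alignment. A memoryless policy is optimal in these games.*

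Finally, without uniqueness, no algorithm can compute the leader's value under the worst equilibrium.

**Theorem 5.** *No algorithm can distinguish $\mathrm{OPT}^-=1$ from $\mathrm{OPT}^-=0$. This holds for games with $d=12$, $|\mathcal A|=1$ and $|\mathcal B|=8$ whose data are explicit rational piecewise-affine functions of $\mu$. The games satisfy Assumption 1 and the mixing condition of Corollary 1 with $\beta=1/8$.*

*In the games with $\mathrm{OPT}^-=1$, one policy earns $1$ at every $\mu$ within $\ell_1$-distance $1/60$ of the state marginal of a stationary distribution of $K^{\pi,\phi,\mu}$.*

**Remark 2.** The last statement shows that the relaxation in Corollary 1 does not restore decidability. Moreover, for a bounded number of labels, the question in Theorem 5 is a first-order sentence over the reals and is decidable. So no computable function of the game bounds the memory needed to approach $\mathrm{OPT}^-$. For the best equilibrium in the same games, $O(1/\varepsilon)$ labels meet the guarantee of Theorem 1.

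## 6 Conclusion & Discussions

Global optimization in a stationary SMFG is tractable at fixed accuracy, or with few aggregates, when the leader keeps short records and can recommend an equilibrium. Removing the records makes the problem NP-hard. Giving the choice of equilibrium to an adversary makes it undecidable.

The positive results have limitations. They use a simulator that can be queried at any state, and they evaluate the leader in the steady state. Without contraction, the returned equilibrium is approximate and need not be close to an exact one. The model has no aggregate randomness. Our bounds match in the exponent of $|\mathcal S|$ as a function of $\varepsilon$, but we have not optimized the polynomial factors.

# Appendix

## A Notations and Frequently Used Inequalities

**Existence.** Fix $\phi$. Map $\mu$ to the set of state marginals of stationary distributions of optimal policies. For $\tau>0$, the optimal policy is unique and continuous in $\mu$. For $\tau=0$, the set is a projection of the polytope of stationary $(z,a)$-distributions supported on optimal actions. In both cases the map has nonempty convex values and a closed graph. Kakutani's theorem gives an equilibrium.

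**Comparison.** Let $T$ be $T_\pi$ or $\max_pT_p$, with fixed point $V_T$. The operator is monotone and $T(V+c)=TV+\gamma c$ for constants $c$. Iterating gives
$$TV\le V+c\ \Rightarrow\ V_T\le V+\tfrac c{1-\gamma},\qquad TV\ge V-c\ \Rightarrow\ V_T\ge V-\tfrac c{1-\gamma}.\tag{3}$$

**One-step loss.** Write $T_pV^\star(z)=\langle p,Q(z,\cdot)\rangle+(1-\gamma)\tau E(p)$. If $\pi$ is $\varepsilon$-optimal, then $V^\star-T_\pi V^\star\le V^\star-V^\pi\le\varepsilon$.

For $\tau>0$, the optimal policy is $\pi^\star\propto\exp(Q/((1-\gamma)\tau))$, and $V^\star-T_\pi V^\star=(1-\gamma)\tau\,\mathrm{KL}(\pi\|\pi^\star)$. Pinsker's inequality gives
$$\|\pi(z)-\pi^\star(z)\|_1\le\sqrt{2\varepsilon/((1-\gamma)\tau)}.\tag{4}$$
Comparison with the uniform policy shows that $V^\star\in[W-1,W]$.

**Mixing.** Suppose every row of a kernel $K$ dominates $\beta\rho$ for a distribution $\rho$. Then $K$ contracts zero-sum vectors by $1-\beta$ in $\ell_1$. Hence it has a unique stationary distribution $\nu_K$, and
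$$\|\nu-\nu_K\|_1\le\|\nu K-\nu\|_1/\beta\quad\text{for every distribution }\nu.\tag{5}$$

We also use $\|\Psi v\|\le\|v\|_1$ and three lemmas, which are proved in Appendix D.

**Lemma 1.** *Let $\tau>0$. Each $p\in\Delta_{\mathcal A}$ has a rounding $\tilde p\in\mathcal A_h$ such that $\|p-\tilde p\|_1\le h/W$ and $|T_pV-T_{\tilde p}V|\le2h$ for all $V$ with values in $[0,W]$.*

**Lemma 2.** *The nets in Theorem 1 can be constructed as stated. For $v\in[-2,2]^d$, there is a linear system of size $\mathrm{poly}(d,1/\varrho)$ that is feasible when $\|v\|\le\varrho$ and infeasible when $\|v\|>2\varrho$.*

**Lemma 3.** *Under Assumptions 1 and 2 with $\tau>0$, every renewing policy satisfies $\|\nu^\mu-\nu^{\mu'}\|_1\le\Lambda\|\Psi(\mu-\mu')\|$.*

## B Proof of Main Results

Apply Hoeffding's inequality to each reward and to the probability of each subset of $\mathcal S$. By a union bound, with probability at least $1-\xi$, every estimate has error at most $h/(4W)$, measured in $\ell_1$ for kernels. We work on this event.

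If $\|\Psi(\mu-\bar\mu)\|\le2\varrho$, the model estimated at $\bar\mu$ is within $3h/(4W)$ of the true model at $\mu$. Writing $\hat T_p$ for the estimated backup, we obtain
$$\|\hat P-P^\mu\|_1\le h,\qquad|\hat r_l-r_l(\cdot,\mu)|\le h,\qquad|\hat T_pV-T_pV|\le h\quad\text{for }0\le V\le W.\tag{6}$$
The last bound leaves a slack of $h/4$, which covers rounding the entropy terms to rationals.

The analysis rests on two propositions, proved in Appendix C.

**Proposition 1 (Compression).** *Let $(\pi,\nu)$ be an equilibrium of any policy $\phi$, and suppose $\|\Psi(\nu_{\mathcal S}-\bar\mu)\|\le\varrho$. Then program (2) at $\bar\mu$ is feasible and has value at least $J_l(\phi,\nu)-h$. If $\tau>0$ and $\phi$ is renewing, this also holds with a suitable single label allowed at $s_\circ$.*

**Proposition 2 (Implementation).** *Let $(\phi,\pi,\nu)$ be built from a feasible point of (2) with objective value $v$. Then $(\pi,\nu)$ is a $10h/(1-\gamma)$-equilibrium of $\phi$, and $J_l(\phi,\nu)\ge v-h$.*

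### B.1 Proof of Theorem 1

Every equilibrium mean field is within $\varrho$ of a net point. By Proposition 1, the best program has value at least $\mathrm{OPT}-h$. By Proposition 2, the output is an $\varepsilon$-equilibrium of value at least $\mathrm{OPT}-2h\ge\mathrm{OPT}-\varepsilon$.

For each net point, Step 2 solves $O(|\mathcal S|^2|\mathcal L|^2)$ linear feasibility problems and Step 3 solves one linear program. All have polynomial size. Lemma 2 supplies the nets. ∎

### B.2 Proof of Corollary 1

Put $\eta=(1-\gamma)\varepsilon/(4W)$, so that the run has accuracy $\varepsilon'=\beta\eta\varepsilon\le\varepsilon/4$. Let its output be $(\phi_0,\pi,\nu_0)$, with state marginal $\mu$ and kernel $K$.

Let $R$ be the kernel that keeps the state $s$ and redraws the label from $\nu_0(\cdot|s)$, chosen arbitrarily if $\mu(s)=0$. Define $\phi$ by applying $R$ with probability $\eta$ after each label update. Its kernel is $K'=K((1-\eta)I+\eta R)$.

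Since $\nu_0R=\nu_0$, we have $\|\nu_0K'-\nu_0\|_1\le\varepsilon'$. Every row of $K'$ dominates $\beta\eta\,\rho^\mu(s')\nu_0(m'|s')$. By (5), its unique stationary distribution satisfies $\|\nu-\nu_0\|_1\le\varepsilon$. This proves the second and third claims.

Each backup changes by at most $\eta W$. By (3), each of $V^\pi$ and $V^\star$ changes by at most $\varepsilon/4$. Their gap is therefore at most $\varepsilon'+\varepsilon/2\le\varepsilon$. ∎

### B.3 Proof of Theorem 2

By Assumption 3, two equilibria of a renewing policy have the same aggregates. By Assumption 1 they face the same model, so they coincide. Thus $\Phi$ is well defined.

By Propositions 1 and 2, the output $\phi$ is renewing and has an $\varepsilon'$-equilibrium $(\pi,\nu)$ with
$$J_l(\phi,\nu)\ge\sup_{\phi'\text{ renewing}}\Phi(\phi')-\varepsilon'.$$
Let $\mu=\nu_{\mathcal S}$, and let $\mu^\star$ be the exact equilibrium mean field of $\phi$.

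By (4), $\pi$ is within $\iota$ of the best response to $\mu$ at every pair. Hence (5) gives $\|\nu-\nu^\mu\|_1\le2\iota/\beta$. Put $D=\|\Psi(\mu-\mu^\star)\|$. Contraction gives $D\le2\iota/\beta+\delta D$. Using Lemma 3,
$$|J_l(\phi,\nu)-\Phi(\phi)|\le\frac{2\iota}\beta+(\Lambda+L)D\le\frac{2\iota(1+L+\Lambda)}{\beta(1-\delta)}=\frac\varepsilon2 .$$
The theorem follows because $\varepsilon'\le\varepsilon/2$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Write $\zeta=(s,m)$ for the pairs of the given policy, and let $\mu=\nu_{\mathcal S}$. Put $w(\zeta)=h\lfloor V^\star(\zeta)/h\rfloor$, so that $V^\star-h\le w\le V^\star$.

Assign to $\zeta$ a random label $(p,w(\zeta))$, with law $\lambda(\cdot|\zeta)$, as follows.

- If $\tau=0$, then $p$ is a pure action drawn from $\pi(\zeta)$.
- If $\tau>0$, then $p$ is the rounding of $\pi(\zeta)$ from Lemma 1.

Since $\pi$ is optimal at every pair, each possible $p$ satisfies $T_pV^\star(\zeta)\ge V^\star(\zeta)-2h$. The mean $\tilde\pi(\zeta)$ of $p$ is within $h$ of $\pi(\zeta)$ in $\ell_1$.

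Define the plan
$$u^\zeta(b)=\phi(b|\zeta),\qquad u^\zeta(b,s',\ell')=\phi(b|\zeta)\sum_{m'}q(m'|\zeta,b,s')\,\lambda(\ell'|s',m').$$
Then $F_s(u^\zeta,p')=\hat T_{p'}w(\zeta)$ for every $p'$. By (6),
$$F_s(u^\zeta,p')\le T_{p'}V^\star(\zeta)+h\le V^\star(\zeta)+h\le w(\zeta)+2h.$$
For each $p$ that can be assigned to $\zeta$,
$$F_s(u^\zeta,p)\ge T_pV^\star(\zeta)-2h\ge w(\zeta)-4h.$$

Let $Z_0$ be the set of $(s,\ell)$ such that $\lambda(\ell|s,m)>0$ for some $m$. We have shown that $u^\zeta\in U_{Z_0}(s,\ell)$ whenever $\lambda(\ell|\zeta)>0$. The polytope $U_Z(z)$ grows with $Z$. By induction, Step 2 never deletes an element of $Z_0$.

If $\tau>0$ and $\phi$ is renewing, then $Z_0$ has a single label at $s_\circ$. The same induction applies when only that label is allowed there.

Now set
$$x_{s,\ell}=\sum_m\nu(s,m)\lambda(\ell|s,m),\qquad y_{s,\ell}=\sum_m\nu(s,m)\lambda(\ell|s,m)\,u^{(s,m)}.$$
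Convexity gives $y_z\in x_zU_Z(z)$, and $x_{\mathcal S}=\mu$. Moreover,
$$x^+(s',\ell')=\sum_{\zeta,b}\nu(\zeta)\,\hat P(s'|s,\tilde\pi(\zeta),b)\,u^\zeta(b,s',\ell').$$
Because $\nu$ is stationary, the same sum with $P^\mu(s'|s,\pi(\zeta),b)$ in place of $\hat P(s'|s,\tilde\pi(\zeta),b)$ equals $x(s',\ell')$. These two kernels differ by at most $2h$ in $\ell_1$, so $\|x^+-x\|_1\le2h$.

Thus $(x,y)$ is feasible. By (6), its objective is at least $J_l(\phi,\nu)-h$. ∎

### C.2 Proof of Proposition 2

A plan in $U_Z(z)$ assigns labels to every $s'$, so $Z$ contains a label for each state. Where $u(b)=0$, define the update arbitrarily among these labels. This makes $\phi$ a valid policy.

Let $\mu=x_{\mathcal S}$. Then $\|\Psi(\mu-\bar\mu)\|\le2\varrho$, so (6) applies. Regard the promise $w$ as a function on $Z$. By (1) and (6), at every pair,
$$T_\pi w\ge w-5h,\qquad T_{p'}w\le w+3h\quad\text{for all }p'\in\mathcal A_h.$$
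It follows that $\max_{p\in\Delta_{\mathcal A}}T_pw\le w+5h$, by linearity if $\tau=0$ and by Lemma 1 otherwise. By (3),
$$V^\pi\ge w-\frac{5h}{1-\gamma},\qquad V^\star\le w+\frac{5h}{1-\gamma}.$$
Also $\|\nu K^{\pi,\phi,\mu}-x^+\|_1\le h$, so the stationarity error is at most $3h$. The reward bound follows from (6). ∎

## D Proof of Lemmas

**Lemma 1.** Round the entries of $p$ up or down to multiples of $1/k$ while preserving their sum. Then $\|p-\tilde p\|_1\le|\mathcal A|/k\le h/W$.

For $x,y\in[0,1]$ with $t=|x-y|\le1/2$, the standard bound $|x\log x-y\log y|\le t\log(1/t)\le\sqrt t$ holds. Therefore $\tau|E(p)-E(\tilde p)|\le\tau|\mathcal A|/\sqrt k\le h$. The rest of $T_pV$ is linear in $p$ with coefficients in $[0,W]$, so it changes by at most $h$. ∎

**Lemma 2.** The empirical measure $\hat\mu$ of $j$ independent draws from $\mu$ satisfies $\mathbb E\|\Psi(\hat\mu-\mu)\|^2\le1/j$. So the empirical measures of $\lceil\varrho^{-2}\rceil$ points form a net.

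For the second net, divide $[-1,1]^d$ into $\lceil2\sqrt d/\varrho\rceil^d$ equal cubes. For each cube that meets $\Psi\Delta_{\mathcal S}$, find one preimage by linear programming.

For the linear system, introduce variables $t_i$ with $\sum_it_i\le\varrho^2$ and
$$t_i\ge2gv_i-g^2\quad\text{for all }g\in(\varrho/d)\mathbb Z\cap[-2,2].$$
If $\|v\|\le\varrho$, take $t_i=v_i^2$. Conversely, feasibility implies $t_i\ge v_i^2-(\varrho/d)^2$, and hence $\|v\|^2\le2\varrho^2$. ∎

**Lemma 3.** Let $D=\|\Psi(\mu-\mu')\|$. The values of $V^\star$ lie in an interval of length $1$, so changing $\mu$ to $\mu'$ changes the backup of $V^\star$ by at most $LD$. By (3), both $V^\star$ and $Q$ change by at most $LD/(1-\gamma)$.

Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the optimal policy changes by at most $LD/((1-\gamma)^2\tau)$, and each row of $K$ changes by at most $\beta\Lambda D$. Every row puts mass at least $\beta$ on the single pair with state $s_\circ$. The claim follows from (5). ∎

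## E Details on the Hard Instances

### E.1 Proof of Theorem 3

We use the gap version of Max-Cut (Håstad, 2001). There are constants $0<c_2<c_1<1$ for which it is NP-hard to tell whether the largest cut of a graph contains at least a $c_1$ fraction or at most a $c_2$ fraction of its edges. Denote this fraction by $c^\star$.

Both constructions have a state `yes`, and we take $\psi(s)=\mathbf 1\{s=\texttt{yes}\}$. The kernel and $r_f$ do not depend on $\mu$, and Assumption 2 holds with $\beta=1/2$.

It suffices to establish a constant gap in the attainable mass $\mu(\texttt{yes})$. We then let $r_l$ be a fixed $C^2$ piecewise-polynomial function of this mass that rises from $0$ to $1$ strictly inside the gap.

**(a)** The states are $s_\circ$, the edges, the vertices, `yes` and `no`. The follower's actions are *left*, *right* and *coin*, and $\mathcal B=\{0,1\}$. The transitions are as follows.

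- From $s_\circ$, stay with probability $1/2$. Otherwise move to a uniform edge.
- From an edge, move to $s_\circ$ with probability $1/2$. With probability $1/4$, move to the chosen endpoint, which is uniform under *coin*. With probability $1/4$, move to `no` under *coin* and to `yes` under the other actions.
- From any other state, move to $s_\circ$.

At a vertex the follower receives $cb$, where $c=1$ if $\tau=0$ and $c=\min\{1,\tau\}$ otherwise. If $\tau=0$, playing *coin* at an edge also pays $\gamma/8$. All other follower rewards are zero.

Let $g_e$ be the probability of not playing *coin* at edge $e$. The edges have total stationary mass $2/7$. By (5), an $\varepsilon$-equilibrium of a memoryless policy satisfies
$$\big|\mu(\texttt{yes})-\tfrac1{14}\operatorname{avg}_eg_e\big|\le2\varepsilon .$$

Put $x_v=\phi(1|v)$, and $t_e=|x_u-x_v|$ for $e=\{u,v\}$. Up to a common shift, the values $Q(e,\cdot)/(1-\gamma)$ of the two endpoint actions are $\pm\gamma ct_e/8$, and the value of *coin* is its immediate payment.

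Suppose $\tau=0$. The one-step loss gives $g_e(1-t_e)\le8\varepsilon/(\gamma(1-\gamma))$, so $g_e\le t_e+O(\varepsilon)$. For $t_e\in\{0,1\}$, an exact best response attains $g_e=t_e$. In this case set $g(t)=t$.

Suppose $\tau>0$. The best response has $g_e=g(t_e)$, where
$$g(t)=1-\frac1{1+2\cosh(\gamma ct/(8\tau))}.$$
This function is strictly increasing on $[0,1]$. Its second derivative has the sign of $8+2\chi-4\chi^2$, where $\chi=\cosh(\gamma ct/(8\tau))\le\cosh(1/8)$. So $g$ is convex on $[0,1]$.

In both cases, using (4) when $\tau>0$,
$$g_e\le g(0)+(g(1)-g(0))\,t_e+O(\sqrt\varepsilon).$$
Cutting the vertices at a uniform threshold in $[0,1]$ shows that $\operatorname{avg}_et_e\le c^\star$. Thus
$$14\,\mu(\texttt{yes})\le g(0)+(g(1)-g(0))\,c^\star+O(\sqrt\varepsilon).$$
The indicator of a maximum cut attains this bound with $\varepsilon=0$. A small constant $\varepsilon_0$ therefore leaves a constant gap.

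**(b)** Remove the edge states. At $s_\circ$, the follower now chooses both an edge and one of the three actions, and he moves as he would have from that edge. His only reward is $b$ at a vertex. Set $\tau=\gamma/(4\kappa)$, with rationals $\kappa,\gamma>0$ chosen below.

Fix any policy and any pair $z$ with state $s_\circ$. Let $x_v$ be the probability that the leader next plays $1$, given a move from $z$ to $v$. Let $\bar x_a$ be the mean of $x_v$ over the endpoint selected by action $a$.

Since $V^\star\in[W-1,W]$, we have, up to a common shift,
$$\frac{Q(z,a)}{(1-\gamma)\tau}=\kappa\bar x_a+\mathrm{err}_a,\qquad0\le\mathrm{err}_a\le\frac{2\kappa\gamma}{1-\gamma}.$$
For a memoryless policy, $\mathrm{err}_a$ does not depend on $a$.

Put $y_v=e^{\kappa x_v/2}\in[1,e^{\kappa/2}]$. Up to a factor $e^{2\kappa\gamma/(1-\gamma)}$, the best response's odds against *coin* are
$$\frac{\sum_{\{u,v\}}(y_u^2+y_v^2)}{\sum_{\{u,v\}}y_uy_v}=2+\frac{\sum_{\{u,v\}}(y_u-y_v)^2}{\sum_{\{u,v\}}y_uy_v},$$
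where the sums run over edges. The last numerator is convex in $y$, so it is largest at a corner of the box. Hence the displayed ratio is at most $2+(e^{\kappa/2}-1)^2c^\star$. The memoryless policy given by a maximum cut achieves odds of at least $2+(e^{\kappa/2}-1)^2e^{-\kappa}c^\star$.

Choose $\kappa$ with $e^{-\kappa}c_1>c_2$, and then choose $\gamma$ small. This leaves a constant gap in the odds.

In an $\varepsilon$-equilibrium, $\mu(s_\circ)=2/3+O(\varepsilon)$. Also $\mu(\texttt{yes})$ is within $\varepsilon$ of one quarter of the mass that avoids *coin* at $s_\circ$. By (4), the gap carries over to $\mu(\texttt{yes})$ for a small constant $\varepsilon_0$. ∎

### E.2 Proof of Theorem 4

**(a)** Take $|\mathcal A|=1$ and $\mathcal B=\mathcal S$. The next state is $b$ or $s_\circ$, each with probability $1/2$. Playing $b\sim p$ everywhere yields the mean field $(e_{s_\circ}+p)/2$.

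Let $p^1,\dots,p^J$ be a maximal family of distributions whose aggregates are pairwise more than $16\varepsilon$ apart. It is a $16\varepsilon$-net, so $J\ge N(16\varepsilon)$. Game $j$ has reward
$$r_l(\mu)=\Big(4\varepsilon-\big\|\Psi\big(\mu-\tfrac12(e_{s_\circ}+p^j)\big)\big\|\Big)_+ .$$
These rewards are positive on disjoint sets, and $\mathrm{OPT}=4\varepsilon$.

Fix all randomness and run an algorithm with $Q$ queries against zero rewards. Its queries and its output meet at most $Q+1$ of these sets. In every other game the run is identical and its output earns $0$. For uniform $j$, the success probability is therefore at most $(Q+1)/J$. This proves the query bound.

For $\psi(s)=e_s$, choose a prime $q\in[|\mathcal S|/(2k),|\mathcal S|/k]$. Then $q\ge\sqrt{|\mathcal S|}\ge k$. Identify $[k]\times\mathbb F_q$ with a subset of $\mathcal S$.

Consider the uniform distributions on the graphs of polynomials of degree less than $k/2$, evaluated at $k$ distinct points. There are at least $q^{k/2}\ge|\mathcal S|^{k/4}$ of them. Two graphs share fewer than $k/2$ points, so the distributions are at distance at least $1/\sqrt k>32\varepsilon$. Each needs its own net point.

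**(b)** Let $G$ be the adjacency matrix of a graph on $[n]$. Take $\mathcal S=\{0\}\cup[n]$, $|\mathcal A|=1$, $\mathcal B=[n]$ and $r_f=0$.

From state $0$, stay with probability $1/2$, move to $b$ with probability $1/4$, and otherwise move uniformly in $[n]$. All other states lead to $0$. The leader is paid only in state $0$:
$$r_l(0,b,\mu)=\frac17\Big(1+\sum_{i\in[n]}G_{bi}\big(6\mu(i)-1/n\big)\Big)\in[0,1].$$

Let $p$ be her average action distribution in state $0$. Every equilibrium has $\mu(0)=2/3$ and $6\mu(i)-1/n=p_i$. With or without memory, her value is therefore $\frac2{21}(1+p^\top Gp)$.

The Motzkin–Straus theorem states that $\max_pp^\top Gp=1-1/k$, where $k$ is the clique number. Different clique numbers give values at least $2/(21n^2)$ apart. So the stated accuracy determines $k$.

It remains to check the assumptions of Zeng et al. The rewards are affine in $\mu$, the kernel does not depend on $\mu$, and the equilibrium is affine in $p$. The chain is irreducible and uniformly ergodic. With a uniform initial distribution, their first five assumptions hold.

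Their discounted objective at fixed $\mu$ is a positive constant times $\sum_bp_b\,r_l(0,b,\mu)$, because visits to $0$ do not depend on the policy. Since $G$ is symmetric, the full gradient is exactly twice the gradient at fixed $\mu$. This is gradient alignment. ∎

### E.3 Proof of Theorem 5

We use the following theorem of Čadek et al. (2014, Theorem 1.1(a) with $k=2$).

*No algorithm decides, given finite simplicial complexes $X_0\subseteq X$ with $\dim X=4$ and a simplicial map $f:X_0\to S^2$, whether $f$ extends continuously to $X$.*

Extendability depends only on the homotopy class of $f$, by the homotopy extension property. After barycentric subdivision and simplicial approximation, we may assume that $S^2$ is the octahedron $\{y\in\mathbb R^3:\|y\|_1=1\}$. We may also assume that $X_0$ contains every simplex of $X$ whose vertices lie in $X_0$.

**The game.** Let $\mathcal V\supseteq\mathcal V_0$ be the vertex sets, and realize $X$ inside $\Delta_{\mathcal V}$. For $x\in\Delta_{\mathcal V}$ define
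$$\bar f(x)=\sum_{v\in\mathcal V_0}x_vf(v),\qquad\theta(x)=\sum_{v\notin\mathcal V_0}x_v,\qquad\alpha(x)=1-\max_\sigma\sum_{v\in\sigma}x_v,$$
where $\sigma$ ranges over the simplices of $X$. Then $X=\{\alpha=0\}$, $X_0=X\cap\{\theta=0\}$, and $\bar f=f$ on $X_0$.

Place the vertices at distinct rational points $g(v)$ of a scaled moment curve in $\mathbb R^9$, with $\|g(v)\|\le1/2$. Any ten of these points are affinely independent. Hence $g(x)=\sum_vx_vg(v)$ is injective on $X$.

Compute a rational triangulation of $[-1,1]^9$ in which each $g(\sigma)$ is a subcomplex. Define $\kappa:[-1,1]^9\to\Delta_{\mathcal V}$ as $g^{-1}$ at the vertices in $g(X)$ and as a fixed point mass at the other vertices. Extend it affinely on each cell. Then $\kappa$ is piecewise affine and $\kappa(g(x))=x$ for $x\in X$.

The states are $(v,y)\in\mathcal V\times\{\pm1\}^3$, with features $\psi(v,y)=(g(v),y/4)\in\mathbb Q^{12}$. Followers have one action and zero reward. The leader's actions are $b\in\{\pm1\}^3$. Write
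$$x(\mu)=\kappa(\mathbb E_\mu\,g(v)),\qquad\bar y(\mu)=\mathbb E_\mu\,y.$$

From $(v,y)$, draw $v'\sim x(\mu)$. Independently, draw $y'$ with independent coordinates and with mean $f(v)/4$ if $v\in\mathcal V_0$ and mean $b/2$ otherwise. Each value of $y'$ has probability at least $1/64$, so the mixing condition holds with $\beta=1/8$.

With $\eta=1/(100|\mathcal V|)$, the leader's reward is
$$r_l(\mu)=\min\{1,\ 20\|\bar y(\mu)\|_1+\alpha(x(\mu))/\eta\}.$$
All data are Lipschitz functions of $\Psi\mu$.

For a fixed policy, let $K_x$ be the kernel obtained when $v'\sim x$. Every stationary distribution $\nu$ of $K_x$ has $v$-marginal $x$ and satisfies
$$4\bar y(\nu)=\bar f(x)+2\,\mathbb E_\nu\big[b\,\mathbf 1\{v\notin\mathcal V_0\}\big].\tag{7}$$
If $x\in X$, then $x(\nu_{\mathcal S})=x$, so $\nu$ is an equilibrium.

**If $f$ does not extend, then $\mathrm{OPT}^-=0$.** Fix a policy. For $x\in X$, let
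$$Y(x)=\{\bar y(\nu):\nu K_x=\nu\}.$$
These sets are nonempty, convex and compact, and $Y$ has a closed graph. By (7), $Y(x)=\{f(x)/4\}$ on $X_0$.

Suppose that $0\notin Y(x)$ for all $x\in X$. For each $x$, some vector has positive inner product with all of $Y(x)$. By compactness and the closed graph, the same vector works in a neighborhood of $x$.

A partition of unity then gives a continuous map $H:X\to\mathbb R^3$ with $\langle H(x),y\rangle>0$ for all $y\in Y(x)$. In particular, $H$ never vanishes. On $X_0$, the segment from $f(x)$ to $H(x)$ avoids $0$. So $f$ is homotopic to the restriction of $H/\|H\|_1$, and hence extends. This is a contradiction.

Therefore some $x\in X$ has $0\in Y(x)$. The corresponding equilibrium has reward $0$.

**If $f$ extends, then $\mathrm{OPT}^-=1$.** Let $G:X\to S^2$ be an extension. For $x\in X$ with $0<\theta<1$, write $x=(1-\theta)x^0+\theta x^1$, where $x^0\in X_0$ and $x^1$ is supported outside $\mathcal V_0$. Put
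$$u(x)=G\big((1-\theta')x^0+\theta'x^1\big),\qquad\theta'=(2\theta-1)_+ .$$
Set $u(x)=G(x)$ when $\theta\in\{0,1\}$. Then $u$ is continuous.

If $\theta\le1/2$, then $\bar f+2\theta u=(1+\theta)u$. If $\theta\ge1/2$, then $\|\bar f+2\theta u\|_1\ge2\theta-(1-\theta)$. Therefore
$$\|\bar f(x)+2\theta(x)u(x)\|_1\ge1/2\quad\text{on }X.\tag{8}$$

For $x$ with $\alpha(x)\le\eta$, let $R(x)$ be the normalization of $((x_v-\eta)_+)_v$. This map is continuous, takes values in $X$, and satisfies $\|R(x)-x\|_1\le1/50$. By Tietze's theorem, $u\circ R$ extends to a continuous map $\tilde u:\Delta_{\mathcal V}\to[-1,1]^3$. By (8),
$$\|\bar f(x)+2\theta(x)\tilde u(x)\|_1\ge\tfrac12-\tfrac3{50}\quad\text{whenever }\alpha(x)\le\eta.\tag{9}$$

Let $\hat x_n$ be the empirical distribution of $n$ independent draws from $x$. By uniform continuity, we can choose $n$ such that $\|\mathbb E\,\tilde u(\hat x_n)-\tilde u(x)\|_1\le1/50$ for every $x$.

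The leader's label stores the follower's previous $n$ values of $v$. She draws $b$ with mean $\tilde u(\hat x_n)$, where $\hat x_n$ is their empirical distribution.

Take any $\mu$, put $x=x(\mu)$, and let $\nu$ be stationary for $K_x$ with $\|\nu_{\mathcal S}-\mu\|_1\le1/60$. If $\alpha(x)>\eta$, then $r_l(\mu)=1$.

Suppose instead that $\alpha(x)\le\eta$. Under $\nu$, the stored values and the current $v$ are independent draws from $x$. By (7) and (9),
$$4\|\bar y(\nu)\|_1=\big\|\bar f(x)+2\theta(x)\,\mathbb E\,\tilde u(\hat x_n)\big\|_1\ge\tfrac12-\tfrac3{50}-\tfrac2{50}=\tfrac25 .$$
Hence $\|\bar y(\mu)\|_1\ge\frac1{10}-\frac3{60}=\frac1{20}$, and again $r_l(\mu)=1$. This covers every exact equilibrium and also proves the last statement of the theorem.

The game is computable from $(X,X_0,f)$. An algorithm distinguishing $\mathrm{OPT}^-=1$ from $\mathrm{OPT}^-=0$ would therefore decide extendability. ∎
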